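# Payment Simplices and Exact Budget Balance in Large Walrasian Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible private goods among players with quasi-linear utilities and a finite type space. Suppose the types belong to a class that guarantees competitive equilibrium and is closed under adding linear functions, such as unit demand or gross substitutes. We show that with sufficiently many players, every feasible supply admits a deterministic mechanism that is efficient, dominant strategy incentive compatible and exactly budget balanced. No participation constraint is imposed. For a fixed set of bundles and integer values up to $r$, polynomially many players in $r$ suffice, and order $r^2$ can be necessary. We also prove a converse for classes of valuations on $\{0,1\}^m$ that are closed under scaling and adding linear functions. Every finite subset of such a class admits these mechanisms in all large markets if and only if the class guarantees competitive equilibrium.

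**Keywords:** Budget Balance, Dominant Strategies, Revenue Equivalence, Tropical Convexity, Competitive Equilibrium, Unimodularity.

*2020 Mathematics Subject Classification.* 91B03, 14T90. *JEL Classification.* D82, D47.

## 1. Introduction

A planner divides a supply $c\in\mathbb Z^m$ of indivisible goods among $n$ players. Each player receives a bundle from a finite set $X\subset\mathbb Z^m$ and has quasi-linear utility. Her values for the bundles form her private *type* $t\in T\subset\mathbb R^X$. We call a mechanism *first best* if it maximizes total value, makes truth-telling a dominant strategy, and has payments that sum to zero at every profile of reports.

A basic lesson of mechanism design is that first-best mechanisms rarely exist [GL79, Wal80, HW90]. The argument has two steps. On a convex type space, revenue equivalence forces an efficient and incentive compatible mechanism to use Groves payments [Hol79]. Groves payments, in turn, can be balanced only on special domains, such as those of [Sui96, MS10]. The literature has therefore weakened one of the three requirements. It has replaced dominant strategies by Bayesian or approximate incentives [dAGV79, RP76, AB19], tolerated a small surplus [Bai97, Cav06, GC09, Mou09], or accepted some inefficiency [MS16].

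On a finite type space the first step fails. Crowell and Tran [CT16] showed that the incentive compatible payments of an outcome function form a tropical simplex. For onto outcome functions on generic type spaces, this simplex has full dimension. They pointed out that the designer can use this room to redistribute rents. We ask whether there is enough room to balance the budget. This is not a matter of rounding a small error. The Groves imbalance per player need not shrink as the market grows, and a player's payment can only be adjusted through the bundle she receives.

Our main result, Theorem 4.1, says that there is enough room in every large *Walrasian* market. If $T$ is finite, and competitive equilibria exist for the types in $T$ and their linear shifts, then first-best mechanisms exist for all large $n$ and all feasible supplies. The mechanisms are deterministic and use no prior. All three requirements hold exactly. In particular, the theorem covers every finite type space of the assignment problem and every finite set of gross substitutes valuations.

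The hypothesis is not an artifact of the proof. For valuations on $\{0,1\}^m$, Theorem 4.4 considers classes closed under scaling and linear shifts. Such a class has this possibility property exactly when it is Walrasian, or equivalently, when its demand type is unimodular. This joins two uses of tropical geometry in economics: the payment simplices of [CT16] and the demand types of Baldwin and Klemperer [BK19].

We also estimate how large the market must be when values are integers up to $r$. For fixed $X$, polynomially many players suffice, and Proposition 4.3 shows that $r^2/32$ can be necessary. If the supply consists of a fixed number $k$ of units, then $(k+o(1))\log_2 r$ players suffice, with arbitrary complementarities (Theorem 6.1). For a single object this is asymptotically sharp. As in the impossibility theorems above, participation is not required to be voluntary.

**Organization.** Section 2 explains the ideas on two examples. Section 3 fixes terminology. Section 4 states the main results, and Section 5 describes the mechanism. Section 6 treats scarce supplies and public decisions. The proofs are in Section 7, and Section 8 concludes.

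**Further Literature.** The closest constructions are those of Guo and Conitzer [GC09] and Moulin [Mou09]. For identical units, they make the Groves surplus small using rebates with alternating coefficients. Our mechanism uses a multidimensional form of this cancellation. Computing rebates from the other players' reports goes back to [Bai97, Cav06], and sharing each payment among the other players goes back to [dAGV79]. Our negative results use a quantitative form of Walker's alternating sum test [Wal80]. Design without revenue equivalence is studied in [CE13, KM13], and [PBS25] maximizes the revenue of efficient mechanisms on disconnected type spaces. Rahman [Rah11] gives a dual criterion for budget-balanced implementation. We know of no earlier general existence theorem for first-best mechanisms on finite type spaces.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $nX=X+\dots+X$ be the $n$-fold sumset. For a vector $v$ indexed by bundles, $\|v\|=\max_xv_x-\min_xv_x$ is the tropical seminorm. Subscripts $-i$ and $-ij$ delete players from a profile. Unless stated otherwise, $C$ denotes constants that depend only on $X$ and may change from line to line.

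## 2. An Informal Overview and Example

We build budget balance into the mechanism and obtain incentives by approximation. Every pair of players $i,j$ settles accounts at prices $\pi(t_{-ij})$ computed from the remaining reports. The payments then sum to zero whatever $\pi$ is. Player $i$ effectively faces the average of $\pi(t_{-ij})$ over $j$. If this average is close to a point well inside her payment simplex, truth-telling is exactly optimal.

**Example 2.1 (Identical units).** Let $X=\{0,1\}$, let values lie in $\{0,\dots,r\}$, and let $c=n/2$. Fix the reports of everyone but $i$, and let $F(z)$ be the $z$-th highest of them. The Groves price of a unit is $F(c)$. Since values are integers, a whole unit interval of prices with endpoint $F(c)$ supports the same choices.

A first attempt takes $\pi$ to be the $c$-th highest of the $n-2$ remaining reports. This equals $F(c)$ when $j$ has a low value and $F(c+1)$ when $j$ has a high value. So $i$ faces roughly $\frac12(F(c)+F(c+1))$. At a gap in the reports this misses $F(c)$ by up to $r/2$, however large $n$ is.

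We therefore need to undo the averaging, that is, to solve $\frac12(E(z)+E(z+1))=F(z)$. For the step function $F=\mathbf 1_{z\le0}$, one solution vanishes for $z>0$ and reads $2,0,2,0,\dots$ at $z=0,-1,-2,\dots$. Damping this oscillation linearly over $L$ steps leaves an error of $1/(2L)$. A window of fixed size thus gives any fixed accuracy, and in a large market few players lie in that window.

**Example 2.2 (Substitutes and complements).** Let $X=\{0,1\}^2$. Suppose some players want exactly one of the two goods and do not care which. Others are indifferent between both goods and neither, and dislike having just one. In a typical large market, everyone can be satisfied if and only if a parity condition holds. Total welfare then depends on a parity that each single report can flip. No sum of functions of $n-1$ reports approximates a parity, and on a fine type space this rules out first-best mechanisms. The same parity is what prevents competitive equilibrium.

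## 3. Mechanisms, Markets and Payment Simplices: an overview

### 3.1. Mechanisms

Fix a finite set $X\subset\mathbb Z^m$ with $|X|\ge2$, and a type space $T\subset\mathbb R^X$. A supply $c$ is *feasible* for $n$ players if $c\in nX$. An *allocation* of $c$ is a vector $a\in X^n$ with $\sum_ia_i=c$. For a profile $t=(t_1,\dots,t_n)$, let $W(t,c)$ be the maximum of $\sum_it_i(a_i)$ over all allocations of $c$. Allocations attaining it are *efficient*.

A *mechanism* consists of an outcome function $g$ from $T^n$ to the allocations of $c$, and payments $P_i:T^n\to\mathbb R$.

**Definition 3.1.** A mechanism is *first best* if for all $t\in T^n$:

1. $g(t)$ is efficient;
2. $t_i(g_i(t))-P_i(t)\ge t_i(g_i(s,t_{-i}))-P_i(s,t_{-i})$ for all $i\in[n]$ and $s\in T$;
3. $\sum_iP_i(t)=0$.

A randomized mechanism is first best if (1) holds almost surely and (2) and (3) hold in expectation.

### 3.2. Competitive equilibrium

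For $p\in\mathbb R^m$, let $t^*(p)=\max_{x\in X}(t(x)-p\cdot x)$. This is a tropical polynomial. Its set of maximizers $D_t(p)$ is the *demand* of $t$. A *competitive equilibrium* for a profile and a supply is a price $p$ together with an allocation $a$ such that $a_i\in D_{t_i}(p)$ for all $i$.

Summing the inequalities $t_i(a_i)\le t_i^*(p)+p\cdot a_i$ gives
$$W(t,c)\le p\cdot c+\sum_it_i^*(p).\tag{1}$$
Equality holds exactly at equilibrium prices. Such a price supports every efficient allocation.

**Definition 3.2.** A set $\mathcal V\subset\mathbb R^X$ is *Walrasian* if a competitive equilibrium exists for every feasible supply and every finite profile of valuations of the form $x\mapsto t(x)+\sigma\cdot x$. Here $t\in\mathcal V$ and $\sigma\in\mathbb R^m$ may both vary across players.

In the assignment problem $X=\{e_1,\dots,e_m\}$, and all of $\mathbb R^X$ is Walrasian [SS71].

For $X=\{0,1\}^m$, the *demand type* of $\mathcal V$ is the set of nonzero vectors $x-x'$ such that $D_t(p)=\{x,x'\}$ for some $t\in\mathcal V$ and some $p$. If $0\in\mathcal V$, it contains the unit vectors. It is then called *unimodular* if any $m$ of its vectors have determinant $0$ or $\pm1$. Gross substitutes valuations have the unimodular demand type $\{\pm e_k,\ e_k-e_l\}$. We use the following case of the Unimodularity Theorem.

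**Theorem 3.3** ([DKM01, BK19, TY19]). *Let $X=\{0,1\}^m$ and $0\in\mathcal V\subset\mathbb R^X$. If the demand type of $\mathcal V$ is unimodular, then $\mathcal V$ is Walrasian.*

### 3.3. Payment simplices

By Dickson's lemma, there are finitely many minimal nonempty multisets of vectors in $X-X$ with sum zero. So we can fix $H\ge|X|$, depending only on $X$, with the following property. Every zero-sum sequence in $X-X$ can be partitioned into zero-sum *blocks* of at most $H$ terms.

**Definition 3.4.** A finite type space $T$ has *resolution* $r\ge2$ if $\|t\|\le r$ for all $t\in T$, and every sum of at most $H$ numbers of the form $t(x)-t(x')$, with $t\in T$, is zero or has absolute value at least one.

Subsets of $\{0,\dots,r\}^X$ have resolution $r$. Every finite type space has some resolution after a change of monetary unit.

Let $Y\subset X$ and $f:T\to Y$. A menu $q\in\mathbb R^Y$ *supports $f$ with margin* $\mu\ge0$ if
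$$t(f(t))-q_{f(t)}\ge t(x)-q_x+\mu\qquad\text{for all }t\in T,\ x\in Y\setminus\{f(t)\}.$$
When no margin is mentioned, it is zero. Restricted to $f(T)$, the supporting menus form the payment simplex of [CT16]. The next lemma moves a menu away from the boundary by a tropical projection. The length of the move does not depend on $r$.

**Lemma 3.5.** *Let $T$ have resolution $r$, and fix $0<\mu\le1/|X|$. Suppose that $q$ supports $f$, and that some menu supports $f$ with positive margin. Then there is a vector $\Delta(f,q)\in[-|X|\mu,0]^Y$ such that $q+\Delta(f,q)$ supports $f$ with margin $\mu$. This vector is unchanged when a constant is added to $q$. It is zero if $q$ already has margin $\mu$.*

## 4. Main results

### 4.1. Existence of first-best mechanisms

**Theorem 4.1.** *Let $T\subset\mathbb R^X$ be finite and Walrasian. There is an $n_0$ such that for every $n\ge n_0$ and every supply $c\in nX$, a deterministic first-best mechanism exists. If $T$ has resolution $r$, in particular if $T\subset\{0,\dots,r\}^X$ with $r\ge2$, one can take $n_0=r^C$, where $C$ depends only on $X$.*

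In the assignment problem nothing is assumed beyond finiteness. In particular, $T$ need not be generic.

**Corollary 4.2.** *Let $T\subset\mathbb R^m$ be finite. For all large $n$ and all capacities $c_1+\dots+c_m=n$, there is a deterministic first-best mechanism that assigns exactly $c_k$ players to position $k$ for each $k\in[m]$.*

The market must be large compared with the resolution.

**Proposition 4.3.** *Suppose that $c$ identical units, with $1\le c<n$, are allocated among $n$ unit-demand players with values in $\{0,\dots,r\}$. If a first-best mechanism exists, even a randomized one, then*
$$r\binom{n-2}{c-1}\le2^n.$$
*In particular, $n\ge r^2/32$ when $c=\lfloor n/2\rfloor$, and $n\ge\log_2r$ when $c=1$.*

Letting $r\to\infty$ with $n$ fixed recovers the classical impossibility. The proof also shows that no Groves mechanism is balanced here, for any $n$ and any $r\geq1$. Theorem 4.1 thus depends on the failure of revenue equivalence.

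### 4.2. The role of competitive equilibrium

**Theorem 4.4.** *Let $X=\{0,1\}^m$. Let $\mathcal V\subset\mathbb R^X$ be nonempty and closed under multiplication by nonnegative scalars and addition of linear functions. The following are equivalent.*

1. *For every finite $T\subset\mathcal V$, first-best mechanisms exist for all large $n$ and all feasible supplies.*
2. *$\mathcal V$ is Walrasian.*
3. *The demand type of $\mathcal V$ is unimodular.*

*If these conditions fail, there is a finite $T\subset\mathcal V$ such that, for every large $n$, some feasible supply admits no first-best mechanism, even a randomized one.*

The link between (2) and (3) is known [BK19]. The new part is their equivalence with (1), a condition that mentions neither markets nor linear prices. For example, (1) holds for gross substitutes, and it fails for unrestricted valuations on two or more goods.

## 5. Construction of the Mechanism

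In this section $T$ is Walrasian with resolution $r$, and $n\ge3$.

### 5.1. Breaking ties

With finitely many types, ties are common. They put the Groves menu on the boundary of the payment simplex. We break them so that only a small fraction of the players is near the boundary.

Let $G=4|X|^4$. Choose $\sigma\in\mathbb R^m$, depending only on $X$, such that
$$0<|\sigma\cdot(x-x')|\le\frac1{4GH}\qquad\text{for all distinct }x,x'\in X.$$
Let $\mu$ be the least of these absolute values. Divide the players into $G$ groups of size at most $\lceil n/G\rceil$. For a player $i$ in group $\gamma\in[G]$, put
$$\sigma_i=\gamma\sigma,\qquad\tilde t_i(x)=t_i(x)+\sigma_i\cdot x.$$

Next choose small generic vectors $\omega_i\in\mathbb R^X$, independent of the reports. We require that for each of the finitely many profiles, the sums $\sum_i(\tilde t_i+\omega_i)(a_i)$ over $a\in X^n$ are distinct. We also require that they preserve all strict inequalities between the sums $\sum_i\tilde t_i(a_i)$.

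For $S\subset[n]$, $t\in T^S$ and $z\in|S|X$, let $a(t,z)$ be the unique allocation of $z$ that maximizes $\sum_{i\in S}(\tilde t_i+\omega_i)(a_i)$. Our outcome function is $g(t)=a(t,c)$.

**Lemma 5.1.**

1. *The allocation $a(t,z)$ is efficient for $\tilde t$ and for $t$.*
2. *Its restriction to $S'\subset S$ is $a(t_{S'},z')$, where $z'$ is the total that $S'$ receives.*
3. *If $z,z'$ are feasible and $z-z'\in X-X$, then $a(t,z)$ and $a(t,z')$ differ for at most $H$ players.*

Part (3) is a proximity statement of a kind familiar from integer programming [Gra75].

Now fix $i\in S$, the reports $y\in T^{S\setminus i}$ of the others, and a feasible supply $z$. The bundles available to $i$, her outcome function and her reference menu are
$$Y=\{x\in X:z-x\in(|S|-1)X\},\qquad f(t_i)=a_i((t_i,y),z),\qquad q_x=-W(\tilde y,z-x)-\sigma_i\cdot x.\tag{2}$$

**Lemma 5.2.**

1. *The pair $(f,q)$ satisfies the hypotheses of Lemma 3.5. Write $\Delta^i(y,z)=\Delta(f,q)$.*
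2. *For each $t\in T^S$, at most $|X|^3\lceil n/G\rceil+H|X|^2$ players $i\in S$ have $\Delta^i(t_{-i},z)\ne0$.*
3. *Given $i,y,z$, all but at most $H|X|$ players $j\in S\setminus i$ receive the same bundle $b_j$ in $a(y,z-x)$ for every $x\in Y$. For these players, $\Delta^i(y_{-j},z-b_j)=\Delta^i(y,z)$.*

### 5.2. Prices from one report fewer

Deleting a typical player has the same effect on prices as adding her bundle to the supply. Averaging over the deleted player therefore acts as a convolution. For a probability vector $\xi$ on $X$ and a function $F:\mathbb Z^m\to\mathbb R$, put
$$A_\xi F(z)=\sum_x\xi_xF(z+x),\qquad A_\xi^*F(z)=\sum_x\xi_xF(z-x).$$
As in Example 2.1, $A_\xi$ need not have a bounded inverse. We use $N$ steps of Landweber's iteration [Lan51]:
$$E_\xi=A_\xi^*\sum_{k=0}^{N-1}(I-A_\xi A_\xi^*)^k,\qquad K_\xi=(I-A_\xi A_\xi^*)^N,\qquad A_\xi E_\xi=I-K_\xi.$$
The error $K_\xi F$ need not be small when $F$ is periodic. It is small when $F$ is polyhedral.

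**Lemma 5.3.** *Let $\mathcal N\subset\mathbb Z^m$ be finite. There are $C,\beta>0$, depending only on $X$ and $\mathcal N$, such that*
$$\sup_{z\in\mathbb Z^m}|K_\xi\mathbf 1_R(z)|\le CN^{-\beta}$$
*for all $\xi$, all $N\ge1$, and all polyhedra $R\subset\mathbb R^m$ defined by inequalities with normals in $\mathcal N$.*

Competitive equilibrium makes welfare a tropical polynomial in the supply, so the lemma applies to its differences. The following proposition is the only place where the Walrasian hypothesis is used.

**Proposition 5.4.** *Let $c\in nX$. To each profile $u$ of a set of $n-2$ players one can attach a vector $\pi(u)\in\mathbb R^X$, with $\|\pi(u)\|\le r^C$, such that the following holds. For every $i$ and $y\in T^{[n]\setminus i}$, the vector with entries*
$$\frac1{n-1}\sum_{j\ne i}\pi_x(y_{-j})+W(\tilde y,c-x),\qquad x\in X,\ c-x\in(n-1)X,$$
*has seminorm at most $\mu/2+r^C/n$.*

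### 5.3. The payments

Write $g_i=g_i(t)$. Define
$$Q_{ij}=\pi_{g_i}(t_{-ij})-\sigma_i\cdot g_i+\Delta^i_{g_i}(t_{-ij},c-g_j),\qquad P_i(t)=\frac1{n-1}\sum_{j\ne i}(Q_{ij}-Q_{ji}).\tag{3}$$
The last term of $Q_{ij}$ is the correction that $i$ would need in the market left after $j$ departs with her bundle. Thus $Q_{ij}$ depends on the reports of $i$ and $j$ only through their bundles.

## 6. Extensions

### 6.1. Scarce supplies

The obstruction in Theorem 4.4 uses supplies that grow with $n$. When the supply is bounded, complementarities do no harm and far fewer players are needed.

**Theorem 6.1.** *Let $0\in X\subset\mathbb Z^m_{\ge0}$, and let $T$ consist of all $t\in\{0,\dots,r\}^X$ with $t(0)=0$. Suppose the feasible supply $c$ contains $k\ge1$ units in total. A deterministic first-best mechanism exists whenever*
$$16(n+1)\,n^k(kr+1)\le2^{n/k}.$$

For fixed $k$ and $r\to\infty$, the condition holds once $n\ge(k+o(1))\log_2r$. By Proposition 4.3, the number of players needed for a single object is therefore $(1+o(1))\log_2r$. With integer values up to one million, 35 players suffice.

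### 6.2. Public decisions

Theorem 4.1 relies on the fact that one report changes the outcomes of only a few players. It does not extend to public decisions.

**Example 6.2.** A project is built or not, and each player's value for it lies in $\{-2,1,4\}$. Let $n=3k+2$, and suppose a first-best mechanism exists. On the cube $\{-2,4\}^n$ there are no ties. A player changes the decision exactly when $k$ of the others report $4$.

In that case type $1$ would not get the project built, so the player must pay at least $1$ more when it is built. In all other cases her two reports give the same outcome, and hence the same payment. Now sum $\sum_iP_i$ over the cube with alternating signs. All nonzero payment differences enter with the same sign, so the sum is not zero. This contradicts budget balance.

## 7. Proofs

We prove the results of Sections 3 and 5 first, since the main theorems depend on them.

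### 7.1. Proofs of results in Section 3

*Proof of Lemma 3.5.* Form a digraph on $Y$ with an arc $x\to x'$ whenever $x\in f(T)$ and $x'\ne x$. Give this arc the length
$$L_{xx'}=\min\{t(x)-t(x'):f(t)=x\},$$
as in the allocation matrix of [CT16]. A menu $q'$ has margin $\mu'$ if and only if $q'_x-q'_{x'}\le L_{xx'}-\mu'$ on every arc. Some menu has positive margin, so every simple cycle has positive length. By Definition 3.4, that length is at least one.

Put $w_{xx'}=L_{xx'}-q_x+q_{x'}-\mu$. Then $w_{xx'}\ge-\mu$. Since $|X|\mu\le1$, no cycle has negative $w$-length. Let $\Delta_x$ be the least $w$-length of a path starting at $x$, where the empty path is allowed. Then $-|X|\mu\le\Delta_x\le0$ and $\Delta_x\le w_{xx'}+\Delta_{x'}$. The latter inequality says that $q+\Delta$ has margin $\mu$.

Adding a constant to $q$ does not change $w$. If $q$ has margin $\mu$, then $w\ge0$ and so $\Delta=0$. ∎

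### 7.2. Proofs of results in Section 5

*Proof of Lemma 5.1.* By the choice of the $\omega_i$, the allocation $a=a(t,z)$ is efficient for $\tilde t$. Suppose an allocation $b$ of $z$ has higher welfare for $t$. Partition the differences $b_i-a_i$ into zero-sum blocks of at most $H$ terms. On some block the gain for $t$ is positive, hence at least one. The terms $\sigma_i\cdot(b_i-a_i)$ change this gain by at most $1/4$. So replacing $a$ by $b$ on that block raises the welfare for $\tilde t$, a contradiction. This proves (1).

Part (2) holds because the objective is additive and its maximizer is unique.

For (3), let $b=a(t,z')$. The nonzero differences $b_i-a_i$, together with the extra vector $z-z'$, sum to zero. Partition them into blocks. Suppose some block does not contain the extra vector. Exchanging $a$ and $b$ on that block preserves both supplies, and it strictly improves one of the two allocations. This is impossible, so there is only one block. ∎

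*Proof of Lemma 5.2.* (1) The menu $q$ supports $f$ because the selected allocation is efficient for $\tilde t$. Now include the terms $\omega_j$, $j\in S$, in the definition of $q$. The resulting menu is still independent of $t_i$, and $f(t_i)$ is the unique best choice from it. Since $T$ is finite, this menu has positive margin.

(2) Let $a=a(t,z)$. Call $i$ *inert* if she receives $a_i$ in $a(t,z')$ for every feasible $z'\in z+X-X$. By Lemma 5.1(3), all but at most $H|X|^2$ players are inert. For an inert player $i$ and $x\in Y$, the supply $z-x+a_i$ is feasible. Lemma 5.1(2) then gives
$$W(\tilde t_{-i},z-x)=W(\tilde t,z-x+a_i)-\tilde t_i(a_i).$$
Hence, among inert players, the differences $W(\tilde t_{-i},z-x)-W(\tilde t_{-i},z-x')$ depend on $i$ only through $a_i$.

If $\Delta^i(t_{-i},z)\ne0$, then $q$ does not have margin $\mu$. So there are $s\in T$ and distinct $x,x'\in Y$ with
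$$0\le s(x)-s(x')+\sigma_i\cdot(x-x')+W(\tilde t_{-i},z-x)-W(\tilde t_{-i},z-x')<\mu.$$
Suppose two inert players from groups $\gamma\ne\gamma'$ satisfy this with the same triple $(a_i,x,x')$. Subtracting gives
$$|d+(\gamma-\gamma')\,\sigma\cdot(x-x')|<\mu,$$
where $d=0$ or $|d|\ge1$ by Definition 3.4. The second summand has absolute value between $\mu$ and $1/4$, so this is impossible. Each of the at most $|X|^3$ triples therefore accounts for at most one group.

(3) The count follows from Lemma 5.1(3), by comparing each $x\in Y$ with one fixed element of $Y$. Let $j$ always receive $b_j$, and consider the market without $j$ and with supply $z-b_j$. Every $x\in Y$ remains available to $i$, and no new bundle becomes available. By Lemma 5.1(2), the outcome function of $i$ is still $f$, and her reference menu changes by the constant $\tilde y_j(b_j)$. So her correction is unchanged. ∎

*Proof of Lemma 5.3.* In this proof, constants may depend on $\mathcal N$. Write $K_\xi F(z)=\sum_vK(v)F(z+v)$. The coefficients $K(v)$ vanish outside a cube of side $CN$. We must bound their sum over a translate of $R$. After adding $\pm e_1,\dots,\pm e_m$ to $\mathcal N$, we may assume that $R$ is bounded. We may also assume that $N$ is large.

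*Reduction to boxes.* For a nonempty face $\tau$ of $R$, let $R_\tau$ be the set defined by the inequalities of $R$ that are tight on $\tau$. The Brianchon–Gram identity [BR15] states that
$$\mathbf 1_R=\sum_\tau(-1)^{\dim\tau}\mathbf 1_{R_\tau}.$$
There are at most $2^{|\mathcal N|}$ terms.

Every rational fan has a refinement in which each cone is generated by part of a lattice basis [Ful93, §2.6]. Fix such a refinement of the fan cut out by the hyperplanes $\nu^\perp$, $\nu\in\mathcal N$. Each $R_\tau$ is a translate of a disjoint union of relatively open cones of this refinement. In a lattice basis adapted to one such cone, the lattice points in any real translate of it form a product of integer intervals. So it suffices to bound the sum of $K$ over a product of intervals of length at most $CN$, in each of finitely many bases.

*The Fourier estimate.* In such a basis, let $\varphi(\theta)=\sum_x\xi_xe^{2\pi\mathrm i\,\theta\cdot x}$. Then $|\varphi|\le1$ and $\varphi(0)=1$. By Parseval's identity, the sum has absolute value at most
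$$\int_{[-1/2,1/2]^m}\bigl(1-|\varphi(\theta)|^2\bigr)^N\prod_{l=1}^mw(\theta_l)\,d\theta,\qquad w(s)=\min\Bigl(CN,\frac1{2|s|}\Bigr).\tag{4}$$
Note that $\int w\le C\log N$.

Let the integer $d\ge1$ bound the width of $X$ in every coordinate. Define $\eta_0>\dots>\eta_m$ by
$$\eta_m=N^{-1/4},\qquad\eta_l=\eta_{l-1}^{2d+1}.$$
Then $\eta_0$ is a fixed negative power of $N$, and we may assume $\eta_0\le1/2$. The region $|\varphi|>\eta_m$ contributes at most $Ce^{-\sqrt N}(\log N)^m$ to (4).

At every other point there is a first $l\ge1$ with $|\varphi(\theta_1,\dots,\theta_l,0,\dots,0)|\le\eta_l$. Fix $l$ and $\theta_1,\dots,\theta_{l-1}$, and put $\psi(s)=\varphi(\theta_1,\dots,\theta_{l-1},s,0,\dots,0)$. We have $|\psi(0)|>\eta_{l-1}$. We bound the integral of $w$ over $Z=\{s:|\psi(s)|\le\eta_l\}$.

First, $|\psi|$ is $2\pi d$-Lipschitz and $\eta_l\le\eta_{l-1}/2$. So $|s|\ge\eta_{l-1}/(4\pi d)$ on $Z$, and hence $w\le C/\eta_{l-1}$ there.

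Second, $|\psi(s)|$ is the modulus of a polynomial of degree at most $d$ in $\zeta=e^{2\pi\mathrm is}$. If its roots are $\zeta_k$, then on $Z$
$$\prod_k\frac{|\zeta-\zeta_k|}{|1-\zeta_k|}\le\eta_{l-1}^{2d}.$$
So some root satisfies $|\zeta-\zeta_k|\le\eta_{l-1}^2(2+|\zeta-\zeta_k|)$. This gives $|\zeta-\zeta_k|\le4\eta_{l-1}^2$. Thus $Z$ has measure at most $C\eta_{l-1}^2$.

Together these bounds give $\int_Zw\le C\eta_0$. Integrate over the other coordinates and sum over $l$. We find that (4) is at most $C(\log N)^m(e^{-\sqrt N}+\eta_0)$, which proves the lemma. ∎

*Proof of Proposition 5.4.* *Step 1: welfare as a tropical polynomial.* Let $u$ be a profile of any set of players, and let $z$ be feasible. Since $T$ is Walrasian, the equilibrium prices for $(\tilde u,z)$ form a nonempty polyhedron. It is defined by inequalities with normals in $X-X$ and right-hand sides of size at most $r+1$. By Cramer's rule, applied to a minimal face, it meets the cube $B=[-M,M]^m$ for a fixed $M=Cr$.

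For all $z\in\mathbb R^m$ define
$$\Phi_u(z)=\min_{p\in B}\Bigl(p\cdot z+\sum_j\tilde u_j^*(p)\Bigr).$$
By (1), $\Phi_u(z)=W(\tilde u,z)$ whenever $z$ is feasible.

The numbers $t(x)-t(x')$ take at most $2r+1$ values. So there are at most $Cr$ hyperplanes of the form
$$p\cdot(x-x')=t(x)-t(x')+\gamma\sigma\cdot(x-x'),\qquad t\in T,\ \gamma\in[G],\ x\neq x'.$$
They cut $B$ into polytopes on which every $\tilde u_j^*$ is affine. The minimum defining $\Phi_u$ is therefore attained in the set $V$ of vertices of these polytopes, and $|V|\le r^C$.

A vertex $p\in V$ is a minimizer exactly when $z$ lies in
$$R_p=\sum_j\operatorname{conv}D_{\tilde u_j}(p)-\nu_B(p),$$
where $\nu_B(p)$ is the outer normal cone of $B$ at $p$. The normal fan of $R_p$ depends only on that cone and on which subsets of $X$ occur as demand sets. So all $R_p$ are defined by inequalities with normals in one finite set $\mathcal N\subset\mathbb Z^m$, which depends only on $X$.

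*Step 2: the deconvolution error.* Fix $x_0,x_1\in X$ with $c^\circ=c-x_0-x_1\in(n-2)X$. For $x\in X$ put
$$F_u^x(z)=\Phi_u(z-x_0)-\Phi_u(z-x).$$
Then $|F_u^x|\le Cr$. Let $e=x-x_0$. For generic $v\in\mathbb R^m$ and all $z\in\mathbb Z^m$,
$$F_u^x(z+v)=\int_0^1\sum_{p\in V}(p\cdot e)\,\mathbf 1_{R_p}(z+v-x+se)\,ds,$$
because the minimizing vertex is unique for all but finitely many $s$. Apply Lemma 5.3 to the translates of $R_p$, and let $v\to0$. This gives
$$|K_\xi F_u^x(c)|\le r^CN^{-\beta}\qquad\text{for all }\xi,u,x.\tag{5}$$
Fix $N\le r^C$ so that the right-hand side is at most $\mu/4$.

*Step 3: definition of $\pi$.* Let $\xi(u)$ be the empirical distribution of the bundles in $a(u,c^\circ)$. Set
$$\pi_x(u)=\bigl(E_{\xi(u)}F_u^x\bigr)(c).$$
The operator $E_\xi$ is a convolution supported in a cube of side $CN$. Its Fourier symbol is $\bar\varphi\sum_{k<N}(1-|\varphi|^2)^k$. This symbol is bounded by $N$, and it changes by at most $N^2|\xi-\xi'|_1$ when $\xi$ is replaced by $\xi'$. So the coefficients of $E_\xi$ have total absolute value at most $CN^{m+1}$. Those of $E_\xi-E_{\xi'}$ have total absolute value at most $CN^{m+2}|\xi-\xi'|_1$. In particular, $\|\pi(u)\|\le r^C$.

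*Step 4: deleting a player.* Fix $i$ and $y$. Let $c_0=c-x_0$ and $b=a(y,c_0)$, and let $\xi$ be the empirical distribution of $b$. By Lemma 5.1, $b_{-j}=a(y_{-j},c_0-b_j)$, and this allocation differs from $a(y_{-j},c^\circ)$ for at most $H$ players. Hence
$$|\xi(y_{-j})-\xi|_1\le C/n.$$

Define the regret of player $j$ by
$$\rho_j(p)=\tilde y_j^*(p)-\tilde y_j(b_j)+p\cdot b_j.$$
On $B$ we have $0\le\rho_j\le Cr$. All regrets vanish at an equilibrium price $p^0\in B$. With $W_0=W(\tilde y,c_0)$,
$$\Phi_y(z)=W_0+\min_{p\in B}\Bigl(p\cdot(z-c_0)+\sum_l\rho_l(p)\Bigr),$$
$$\Phi_{y_{-j}}(z-b_j)+\tilde y_j(b_j)=W_0+\min_{p\in B}\Bigl(p\cdot(z-c_0)+\sum_{l\ne j}\rho_l(p)\Bigr).$$

Let $z$ be within distance $CN$ of $c$, and let $p\in V$ attain the second minimum. Comparing $p$ with $p^0$ gives $\sum_l\rho_l(p)\le CrN$. Let $V'$ be the set of vertices satisfying this bound, and put $\varepsilon_j=\sum_{p\in V'}\rho_j(p)$. Then the first minimum exceeds the second by an amount in $[0,\varepsilon_j]$. Moreover,
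$$\sum_j\varepsilon_j\le CrN|V|\le r^C.$$

It follows that $|F^x_{y_{-j}}(z)-F^x_y(z+b_j)|\le\varepsilon_j$ at every $z$ used to compute $\pi_x(y_{-j})$. With the bounds of Step 3,
$$\bigl|\pi_x(y_{-j})-(E_\xi F_y^x)(c+b_j)\bigr|\le r^C(\varepsilon_j+1/n).$$
Averaging over $j$, we find that $\frac1{n-1}\sum_j\pi_x(y_{-j})$ is within $r^C/n$ of
$$(A_\xi E_\xi F_y^x)(c)=F_y^x(c)-K_\xi F_y^x(c).$$
When $c-x$ is feasible, $F^x_y(c)=W_0-W(\tilde y,c-x)$. The claim now follows from (5). ∎

### 7.3. Proofs of results in Section 4

*Proof of Theorem 4.1.* After rescaling, we may assume that $T$ has resolution $r$. Use $g(t)=a(t,c)$ and the payments (3). The outcome is efficient by Lemma 5.1(1). The payments sum to zero by antisymmetry. It remains to check incentives.

Fix $i$ and $y=t_{-i}$. Take $Y,f,q$ from (2) with $S=[n]$ and $z=c$, and let $\Delta=\Delta^i(y,c)$. For $x\in Y$ put $b^x=a(y,c-x)$. By Lemma 5.1(2), whenever $i$ receives $x$, the others receive $b^x$. So her payment depends on her report only through $x$, and it equals
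$$\begin{aligned}\bar q_x={}&\frac1{n-1}\sum_{j\ne i}\bigl(\pi_x(y_{-j})-\sigma_i\cdot x\bigr)+\frac1{n-1}\sum_{j\ne i}\Delta^i_x(y_{-j},c-b^x_j)\\&-\frac1{n-1}\sum_{j\ne i}\bigl(\pi_{b_j^x}(y_{-j})-\sigma_j\cdot b_j^x\bigr)-\frac1{n-1}\sum_{j\ne i}\Delta^j_{b_j^x}(y_{-j},c-x).\end{aligned}$$
We estimate the four terms in the seminorm on $\mathbb R^Y$.

- The first is within $\mu/2+r^C/n$ of $q$, by Proposition 5.4.
- The second is within $C/n$ of $\Delta$, by Lemma 5.2(3).
- The third has seminorm at most $r^C/n$. Indeed, changing $x$ changes at most $H$ of its summands, by Lemma 5.1(3).
- The fourth averages corrections in the market $(y,c-x)$. These lie in $[-|X|\mu,0]$. By Lemma 5.2(2) and the choice of $G$, its seminorm is at most
$$|X|\mu\,\frac{|X|^3\lceil n/G\rceil+H|X|^2}{n-1}\le\frac\mu4+\frac Cn.$$

Therefore
$$\|\bar q-(q+\Delta)\|\le\tfrac34\mu+r^C/n.$$
Since $\mu$ depends only on $X$, this is less than $\mu$ once $n\ge r^C$, for a larger $C$. The menu $q+\Delta$ supports $f$ with margin $\mu$. Hence $\bar q$ supports $f$, and truth-telling is optimal for $i$. ∎

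Corollary 4.2 is the case $X=\{e_1,\dots,e_m\}$.

For the negative results, consider a polygonal path between two types with side vectors $v_1,\dots,v_h$. Suppose that points of $T$, including the endpoints, divide each side into $J$ equal steps. We then call the two types *$\varepsilon$-linked in $T$* for any $\varepsilon\ge\sum_l\|v_l\|/J$.

**Lemma 7.1.** *Let $n\ge2$, and suppose that a possibly randomized first-best mechanism exists. For each $i$, let $t_i^0$ and $t_i^1$ be $\varepsilon$-linked in $T$. Then*
$$\Bigl|2^{-n}\sum_{b\in\{0,1\}^n}(-1)^{b_1+\dots+b_n}\,W\bigl((t_i^{b_i})_i,c\bigr)\Bigr|\le\varepsilon.$$

*Proof.* Let $U_i$ be the utility of player $i$ under truth-telling. Fix the other reports, and move her type along a side $v$ of the path. Let $\alpha_k$ be the expected value of $v(g_i)/J$ at the $k$-th point of this side.

By incentive compatibility, the increment of $U_i$ from point $k$ to point $k+1$ lies in $[\alpha_k,\alpha_{k+1}]$. By efficiency, so does the increment of $W$. Along the side, $U_i-W$ thus changes by at most $\alpha_J-\alpha_0\le\|v\|/J$. Between $t_i^0$ and $t_i^1$ it changes by at most $\varepsilon$.

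So the alternating average of $U_i-W$ has absolute value at most $\varepsilon/2$. Budget balance gives $\sum_i(U_i-W)=-(n-1)W$. The claim follows because $n/(2(n-1))\le1$. ∎

*Proof of Proposition 4.3.* The values $0$ and $r$ are $1$-linked. If $k$ players have value $r$ and the others have value $0$, then $W=r\min(k,c)$. The second difference of this function of $k$ equals $-r$ at one point and vanishes elsewhere. So the alternating sum over the cube has absolute value $r\binom{n-2}{c-1}$, and Lemma 7.1 gives the inequality. For $c=\lfloor n/2\rfloor$, use $\binom{n-2}{c-1}\ge2^{n-2}/\sqrt{2n}$. ∎

For a Groves mechanism, $U_i-W$ does not depend on $t_i$. Balance would then force this alternating sum to vanish, which proves the remark after Proposition 4.3.

*Proof of Theorem 4.4.* Theorem 3.3 gives (3)⇒(2), and Theorem 4.1 gives (2)⇒(1). It remains to prove the final assertion when (3) fails.

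The demand type consists of vectors in $\{0,\pm1\}^m$ and contains the unit vectors. A $\{0,\pm1\}$ matrix that is not totally unimodular has a square submatrix of determinant $\pm2$ [Sch86, Thm. 19.3]. Completing the corresponding columns by unit vectors, we obtain $v_1,\dots,v_m$ in the demand type with determinant $\pm2$. They generate a lattice $\Lambda$ of index two in $\mathbb Z^m$. Let $\chi:\mathbb Z^m\to\{\pm1\}$ be the character with kernel $\Lambda$. It takes both values on $X$.

By adding linear functions, we find $s^l\in\mathcal V$ with $D_{s^l}(0)=\{x^l,x^l+v_l\}$. Choose $z^l\in X$ with $\chi(z^l)=-\chi(x^l)$, and a linear valuation $\bar s^l$ with $D_{\bar s^l}(0)=\{z^l\}$. Let $\kappa>0$ be the least loss that any of these $2m$ types suffers from a bundle that is not among its favorites.

Let $T$ consist of the multiples of these types by $0,1/J,\dots,1$. Choose $J$ so large that $s^l$ and $\bar s^l$ are $\kappa/4$-linked through $0$, for every $l$. Note that $T$ does not depend on $n$.

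Divide the players into $m$ classes of sizes $n_l\ge\lfloor n/m\rfloor$, and put $h_l=\lfloor n_l/4\rfloor$. Take the feasible supply
$$c=\sum_l\bigl(h_lx^l+h_l(x^l+v_l)+(n_l-2h_l)z^l\bigr).$$
Give each player in class $l$ the type $s^l$ or $\bar s^l$ by an independent fair coin. Let $k_l$ be the number of players in class $l$ with type $s^l$. Define real numbers $\alpha_l$ by
$$c-\sum_l\bigl(k_lx^l+(n_l-k_l)z^l\bigr)=\sum_l\alpha_lv_l,$$
and let $\varsigma$ be the value of $\chi$ on the left-hand side. Up to a fixed sign, $\varsigma=(-1)^{k_1+\dots+k_m}$.

Consider the total loss $\ell=\sum_i\max_xt_i(x)-W(t,c)$. It satisfies $0\le\ell\le O(n)$.

- If $\varsigma=-1$, no allocation gives every player a favorite bundle. So $\ell\ge\kappa$.
- If $\varsigma=1$, the $\alpha_l$ are integers. Also $\alpha_l=n_l/4+O(1+\max_j|k_j-n_j/2|)$. By Hoeffding's inequality, $0\le\alpha_l\le k_l$ for all $l$, outside an event of probability exponentially small in $n$. When these inequalities hold, give $x^l+v_l$ to $\alpha_l$ of the $k_l$ players of type $s^l$, give $x^l$ to the rest of them, and give $z^l$ to the other players of class $l$. This allocation shows that $\ell=0$.

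Hence $\mathbb E[\varsigma\ell]\le-\kappa/2+o(1)$. For $n\ge2$, the sign $\varsigma$ is uncorrelated with any function of a single type. So $\mathbb E[\varsigma W]\ge\kappa/2-o(1)$. If a first-best mechanism existed, Lemma 7.1 would bound this by $\kappa/4$. So none exists for large $n$. ∎

### 7.4. Proofs of results in Section 6

*Proof of Theorem 6.1.* Put $\theta=2^{-1/k}$. We first prove a cancellation estimate. Let $\mathcal E$ be a family of sets of size at most $k$ in a ground set of size $N$. We claim that
$$\Bigl|\sum_{S\text{ contains no member of }\mathcal E}(\theta-1)^{N-|S|}\Bigr|\le\theta^N.\tag{6}$$
The sum equals $\theta^N$ if $\mathcal E$ is empty, and it equals $0$ if $\emptyset\in\mathcal E$. Otherwise pick $\{i_1,\dots,i_h\}\in\mathcal E$, and split the sum according to the first $l$ with $i_l\notin S$. The $l$-th part is $\theta-1$ times a sum of the same kind on $N-l$ points. By induction, the total has absolute value at most
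$$(1-\theta)\sum_{l=1}^h\theta^{N-l}=\theta^N(\theta^{-h}-1)\le\theta^N.$$
This proves (6).

*The outcome function.* There are at most $n^k$ allocations, and each serves at most $k$ players. Attach to them distinct multiples $\beta_a$ of $n^{-k}$ in $[0,1)$. Let $g$ maximize
$$w_a=\sum_it_i(a_i)+\beta_a.$$
Since values are integers, $g$ is efficient. For $S\subset[n]$, let $w(S)$ be the largest $w_a$ among allocations that serve only players in $S$, with $w(S)=0$ if there are none. Put
$$\Gamma(S)=n\,w(S)-\lfloor w(S)\rfloor.$$
Both numbers depend only on $t_S$.

Pay each player $i$ the Groves transfer $w([n])-t_i(g_i)$. This transfer depends only on $t_{-i}$ and the allocation. With these transfers, a misreport that changes the allocation loses at least $n^{-k}$. The transfers total $\Gamma([n])$, and we must collect this sum.

*Collecting the sum.* Write
$$\Gamma([n])=\rho-\sum_{S\ne[n]}(\theta-1)^{n-|S|}\Gamma(S),\qquad\rho=\sum_{S\subset[n]}(\theta-1)^{n-|S|}\Gamma(S).$$
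For each $S\ne[n]$, charge $-(\theta-1)^{n-|S|}\Gamma(S)$ to the first player outside $S$. This does not affect her incentives.

Let $I$ be the set of players served by $g(t)$. The hypothesis implies $n>k$, so $I\ne[n]$. Split $\rho=\sum_{J\subset I}\rho_J$, where $\rho_J$ collects the terms with $S\cap I=J$. For $J\ne I$, charge $\rho_J$ to the first player in $I\setminus J$. Since $\Gamma(S)=\Gamma(I)$ for $S\supset I$, we have $\rho_I=\theta^{n-|I|}\Gamma(I)$. Charge this to the first player outside $I$.

The budget is now balanced. Each player's payment depends on her report only through the allocation. So a misreport that leaves the allocation unchanged gains nothing.

*The size of the charges.* Let $R=kr+1$. Then $w(S)=\int_0^R(1-\mathbf 1_{w(S)\le s})\,ds$. Fix $J$ and $s$. For sets with $S\cap I=J$, the condition $w(S)\le s$ says that $S\setminus I$ contains no member of a certain family of sets of size at most $k$. The same statements hold for $\lfloor w(S)\rfloor$. By (6),
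$$|\rho_J|\le2(n+1)R\,\theta^{n-|I|}(1-\theta)^{|I\setminus J|}.$$
Now $\theta^{-|I|}\le2$, and $\sum_J(1-\theta)^{|I\setminus J|}=(2-\theta)^{|I|}\le\theta^{-k}=2$. Therefore
$$\sum_J|\rho_J|\le8(n+1)R\,2^{-n/k}\le\tfrac12n^{-k}.$$
A misreport that changes the allocation thus saves at most $n^{-k}$ in charges. This does not exceed what it loses. ∎

## 8. Conclusion

On finite type spaces the payment simplices leave the designer some freedom. In large Walrasian markets for private goods, this freedom is enough to reconcile efficiency, dominant strategies and exact budget balance (Theorem 4.1). For classes of valuations on $\{0,1\}^m$ closed under scaling and linear shifts, competitive equilibrium marks the exact boundary (Theorem 4.4). With a bounded supply, logarithmically many players suffice and equilibrium plays no role (Theorem 6.1).

Two questions remain open. Our exponent $C$ is large, and we do not know whether the quadratic lower bound of Proposition 4.3 is the true rate for every fixed $X$. We also have not determined which supplies allow a participation constraint to be added.

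## References

[AB19] E. Azevedo and E. Budish, Strategy-proofness in the large, *Rev. Econ. Stud.* 86 (2019).

[Bai97] M. Bailey, The demand revealing process: to distribute the surplus, *Public Choice* 91 (1997).

[BK19] E. Baldwin and P. Klemperer, Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities, *Econometrica* 87 (2019).

[BR15] M. Beck and S. Robins, *Computing the Continuous Discretely*, 2nd ed., Springer, 2015.

[Cav06] R. Cavallo, Optimal decision-making with minimal waste: strategyproof redistribution of VCG payments, *Proc. AAMAS*, 2006.

[CE13] J. C. Carbajal and J. Ely, Mechanism design without revenue equivalence, *J. Econ. Theory* 148 (2013).

[CT16] R. A. Crowell and N. M. Tran, Tropical geometry and mechanism design, arXiv:1606.04880.

[dAGV79] C. d'Aspremont and L.-A. Gérard-Varet, Incentives and incomplete information, *J. Public Econ.* 11 (1979).

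[DKM01] V. Danilov, G. Koshevoy and K. Murota, Discrete convexity and equilibria in economies with indivisible goods and money, *Math. Social Sci.* 41 (2001).

[Ful93] W. Fulton, *Introduction to Toric Varieties*, Princeton University Press, 1993.

[GC09] M. Guo and V. Conitzer, Worst-case optimal redistribution of VCG payments in multi-unit auctions, *Games Econ. Behav.* 67 (2009).

[GL79] J. Green and J.-J. Laffont, *Incentives in Public Decision-Making*, North-Holland, 1979.

[Gra75] J. Graver, On the foundations of linear and integer linear programming I, *Math. Programming* 9 (1975).

[Hol79] B. Holmström, Groves' scheme on restricted domains, *Econometrica* 47 (1979).

[HW90] L. Hurwicz and M. Walker, On the generic nonoptimality of dominant-strategy allocation mechanisms, *Econometrica* 58 (1990).

[KM13] N. Kos and M. Messner, Extremal incentive compatible transfers, *J. Econ. Theory* 148 (2013).

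[Lan51] L. Landweber, An iteration formula for Fredholm integral equations of the first kind, *Amer. J. Math.* 73 (1951).

[Mou09] H. Moulin, Almost budget-balanced VCG mechanisms to assign multiple objects, *J. Econ. Theory* 144 (2009).

[MS10] M. Mitra and A. Sen, Efficient allocation of heterogenous commodities with balanced transfers, *Soc. Choice Welf.* 35 (2010).

[MS16] D. Mishra and T. Sharma, Balanced ranking mechanisms, arXiv:1604.08379.

[PBS25] S. Prasad, M.-F. Balcan and T. Sandholm, Revenue-optimal efficient mechanism design with general type spaces, arXiv:2505.13687.

[Rah11] D. Rahman, Detecting profitable deviations, working paper, 2011.

[RP76] D. J. Roberts and A. Postlewaite, The incentives for price-taking behavior in large exchange economies, *Econometrica* 44 (1976).

[Sch86] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[SS71] L. Shapley and M. Shubik, The assignment game I: the core, *Int. J. Game Theory* 1 (1971).

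[Sui96] J. Suijs, On incentive compatibility and budget balancedness in public decision making, *Econ. Design* 2 (1996).

[TY19] N. M. Tran and J. Yu, Product-mix auctions and tropical geometry, *Math. Oper. Res.* 44 (2019).

[Wal80] M. Walker, On the nonexistence of a dominant strategy mechanism for making optimal public decisions, *Econometrica* 48 (1980).
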